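# Non-Local Contrasts Learn Every Learnable Coupling of an Attractive Ising Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Local contrastive objectives can discard almost all of the information that data carry about a Markov random field. We show that one non-local objective repairs this for the couplings of a fully observed attractive Ising model, on every graph, at every temperature, and with unknown fields of either sign. The objective compares two training labelings with all pairs obtained by swapping labels between them. For nodes $i$ and $j$, let $\delta_{ij}$ be the least of the following probabilities: that $(Y_i,Y_j)=(1,0)$, that $(Y_i,Y_j)=(0,1)$, and that a given one of the two differs from a given third node. We estimate the coupling of $i$ and $j$ to accuracy $\epsilon$ with time and samples polynomial in $n$, $1/\delta_{ij}$ and $1/\epsilon$, where $n$ is the number of nodes. Conversely, any estimator that is accurate throughout a neighborhood of the model needs $\Omega(1/\delta_{ij})$ samples. The main step is a result about log-supermodular distributions: a binary variable that is neither nearly constant nor nearly a copy of another variable stays polynomially far from every linear function of the others. The polynomials have high degree, and we do not recover all of the fields.

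## 1. Introduction

The partition function is the main obstacle to fitting a Markov random field. Pseudo-likelihood (Besag, 1975) avoids it by comparing each labeling with its immediate neighbors. Vickrey et al. (2010) observed that such comparisons fail when neighboring labels are strongly correlated, and they proposed comparing distant labelings as well. They proved consistency when the comparisons connect the whole label space. This leaves open whether a tractable non-local objective can learn, from a reasonable amount of data, what maximum likelihood can.

We answer this question for the couplings of attractive (ferromagnetic) Ising models. These are the binary pairwise models used in graph-cut segmentation, and they include the chain on which Vickrey et al. demonstrate the failure of pseudo-likelihood. With fields of both signs, approximating their partition function is #BIS-hard (Goldberg & Jerrum, 2007). The best general algorithm that we know of takes time $\exp(\tilde O(n^{1/3}))$ (Liu & Yin, 2026). The general guarantees for local learning methods grow exponentially with the *width*, the largest total parameter weight at a node (Vuffray et al., 2016; Klivans & Meka, 2017). This is unavoidable in the worst case (Santhanam & Wainwright, 2012), but an individual model can have enormous width and still be statistically easy.

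We first determine which couplings are statistically easy. Let $V_{ij}$ be the Cramér–Rao bound for the coupling $J_{ij}$ from one sample, with all other parameters unknown. For every attractive Ising model, we prove

$$1/\delta_{ij}\;\le\; V_{ij}\;\le\;(2n)^{74}/\delta_{ij}^{20}.$$

Up to a polynomial, the difficulty of each coupling can therefore be read from $2\times2$ marginal tables.

We then give an algorithm that runs in time polynomial in $n$ and $m$ on $2m$ independent labelings. Its mean squared error for each coupling is at most

$$O\big(n^8\log^3(nm)\big)\cdot\frac{V_{ij}}{m\,P(Y_i\ne Y_j)}.$$

It needs no bound on the degrees, couplings or fields. Combined with a two-point lower bound, this shows that any coupling that can be estimated from polynomially many samples, uniformly over a neighborhood of the model, can also be estimated in polynomial time.

## 2. Swap Objectives

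A labeling is a vector $y\in\{0,1\}^n$, with $n\ge2$. An attractive Ising model is

$$P(y)\propto\exp\Big(h^Ty+\sum_{u<v}J_{uv}y_uy_v\Big),\qquad J_{uv}\ge0,\quad h\in\mathbb R^n .$$

There are $p=\binom n2$ couplings, indexed by unordered pairs. We write $\wedge$ and $\vee$ for coordinatewise minimum and maximum, and logarithms are natural. A distribution $\mu$ is *log-supermodular* if

$$\mu(y\wedge z)\,\mu(y\vee z)\ge\mu(y)\,\mu(z)\quad\text{for all }y,z.\tag{1}$$

Attractive Ising models have this property.

**Definition 1.** *The* separation *$\delta_{ij}$ of a pair $i\ne j$ is the least of*

$$P(Y_i=1,Y_j=0),\quad P(Y_i=0,Y_j=1),\quad P(Y_l\ne Y_i),\quad P(Y_l\ne Y_j)\qquad(l\notin\{i,j\}).$$

We also write $\rho_{ij}=P(Y_i\neq Y_j)\ge2\delta_{ij}$ and

$$\delta_*=\min_{i\ne j}\delta_{ij}=\min_{i\ne j}P(Y_i=1,Y_j=0).$$

A *quadratic* is a function $f(y)=c+a^Ty+\sum_{u<v}b_{uv}y_uy_v$. Quadratics form a space of dimension $d=1+n+p\le n^2$. Set

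$$V_{ij}=\max\{b_{ij}^2:\ f\text{ is a quadratic with }E f(Y)^2\le1\}.$$

The Fisher information for $(h,J)$ is the covariance matrix of the statistics $y_u$ and $y_uy_v$. Thus $V_{ij}$ is the diagonal entry of its inverse that corresponds to $J_{ij}$.

We group the data into $m$ independent pairs $(y,y')$. For one pair, let $\Delta=\{u:y_u\ne y'_u\}$, and let $t\in\{\pm1\}^\Delta$ be the restriction of $y-y'$ to $\Delta$. For $\sigma\in\{\pm1\}^\Delta$, let $\mathrm{cut}(\sigma)\in\{0,1\}^p$ indicate the pairs $u,v\in\Delta$ with $\sigma_u\ne\sigma_v$.

**Definition 2.** *For $\theta\in\mathbb R_{\ge0}^p$, the* swap distribution *on $\{\pm1\}^\Delta$ is*

$$Q_{\theta,\Delta}(\sigma)\propto e^{-\theta^T\mathrm{cut}(\sigma)}.$$

*The* swap objective *is the sum of $\log Q_{\theta,\Delta}(t)$ over the pairs in the data.*

Each $\sigma$ describes a pair $(z,z')$ with $z+z'=y+y'$. The following facts about two copies of a ferromagnet are classical (Lebowitz, 1974; Edwards & Sokal, 1988; Chayes et al., 1998).

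**Lemma 1.**

*i. If $Y,Y'$ are independent draws from $P$, then given $Y+Y'$, the vector $t$ has law $Q_{J,\Delta}$.*

*ii. For $\theta\ge0$, a draw $\sigma\sim Q_{\theta,\Delta}$ can be coupled with a random partition of $\Delta$ into* clusters. *Given the partition, $\sigma$ is constant on each cluster, and the cluster signs are independent and uniform.*

*iii. For $\theta\ge0$ and $u,v\in\Delta$, we have $Q_{\theta,\Delta}(\sigma_u\ne\sigma_v)\le e^{-\theta_{uv}}$.*

*Proof.* (i) The sum $y+y'$ determines the field terms of $P(y)P(y')$. It also determines $y_uy_v+y'_uy'_v$, unless both $u$ and $v$ lie in $\Delta$. In that case the expression equals $1-\mathrm{cut}(t)_{uv}$.

(ii) Open each pair with $\sigma_u=\sigma_v$ independently with probability $1-e^{-\theta_{uv}}$, and take connected components. A closed pair contributes $e^{-\theta_{uv}}$ to the joint weight, whatever its signs. Hence all sign vectors compatible with the open pairs are equally likely.

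(iii) If $\theta_{uv}$ is replaced by $0$, the odds of $\sigma_u\ne\sigma_v$ are at most $1$, by (ii). Restoring $\theta_{uv}$ multiplies them by $e^{-\theta_{uv}}$. ∎

The swap distribution is a ferromagnet with no field. It can therefore be sampled to total variation error $\xi$ in time polynomial in $n$, $1/\xi$ and the description length of $\theta$, for every $\theta\ge0$ (Jerrum & Sinclair, 1993; Randall & Wilson, 1999).

### 2.1. Related Learning Methods

The swap objective is a contrastive objective in the sense of Vickrey et al. (2010), applied to pairs of labelings. Its contrast sets are the fibers of $(y,y')\mapsto y+y'$. These sets are fixed in advance, so the objective avoids the bias of data-dependent sub-objectives. Nevertheless, each labeling is compared with alternatives built from another observed labeling.

Conditioning away nuisance parameters goes back at least to Andersen (1970). Liang & Qin (2000) and Yang et al. (2018) exchange one coordinate between two observations. We allow any set of coordinates to be exchanged. The difficulty is to show that conditioning on $y+y'$ leaves enough information.

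## 3. Theoretical Results

In this section we bound $V_{ij}$ in terms of $\delta_{ij}$. The first two subsections apply to any strictly positive log-supermodular distribution $\mu$ on $\{0,1\}^n$.

We use the FKG inequality (Fortuin et al., 1971): under such a distribution, increasing events are positively correlated, as are decreasing events. Applied to conditionals of $\mu$, it also shows that $\mu(Y_l=1\mid Y_U=y_U)$ is nondecreasing in $y_U$, for every set of nodes $U$.

### 3.1. Splitting Contrasts

We want to compare labelings that differ at just one of a chosen set of nodes, without making either labeling too unlikely. Since a single labeling may have exponentially small probability, we work with random comparisons and account for their entropy.

**Definition 3.** *A* contrast *is a law $\nu$ of a pair of labelings $(A,B)$ with $A\le B$. Its* cost *is*

$$c(\nu)=-E\log\mu(A)-E\log\mu(B)-\sum_{l=1}^n\Big[H(A_l\mid A_{<l},B_{<l})+H(B_l\mid A_{<l},B_{<l})\Big].$$

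**Lemma 2.** *Let $\nu$ be a contrast.*

*i. $c(\nu)\ge KL(A\,\|\,\mu)+KL(B\,\|\,\mu)$.*

*ii. If $\tau$ is a function of $(A,B)$ with at most $M$ values, then*

$$\sum_s\nu(\tau=s)\,c\big(\nu(\cdot\mid\tau=s)\big)\le c(\nu)+2\log M.$$

*iii. For any nonempty event $F$, there is a coupling of $(A,B)\sim\nu$ with $Z\sim\mu(\cdot\mid F)$ such that the laws $\nu^\wedge$ of $(A\wedge Z,B\wedge Z)$ and $\nu^\vee$ of $(A\vee Z,B\vee Z)$ satisfy*

$$c(\nu^\wedge)+c(\nu^\vee)\le c(\nu)+2\log\frac1{\mu(F)}.$$

*Proof.* (i) Conditioning reduces entropy, so the sum in Definition 3 is at most $H(A)+H(B)$.

(ii) The average cost increases by

$$\sum_l\big[I(A_l;\tau\mid A_{<l},B_{<l})+I(B_l;\tau\mid A_{<l},B_{<l})\big].$$

Each of the two terms is at most $I(A_l,B_l;\tau\mid A_{<l},B_{<l})$. By the chain rule, the total is at most $2H(\tau)$.

(iii) Let $U_1,\dots,U_n$ be independent and uniform on $[0,1]$. Generate the coordinates in order. At step $l$, set

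$$\alpha_l=\nu(A_l=1\mid A_{<l},B_{<l}),\quad \beta_l=\nu(B_l=1\mid A_{<l},B_{<l}),\quad \zeta_l=\mu(Z_l=1\mid Z_{<l},F),$$

and let $A_l,B_l,Z_l$ indicate $U_l\le\alpha_l$, $U_l\le\beta_l$ and $U_l\le\zeta_l$. The law of an ordered pair of bits is determined by its marginals, so this is a coupling of the required laws.

Given $U_{<l}$, the bits $(A\wedge Z)_l$ and $(A\vee Z)_l$ have means $\min(\alpha_l,\zeta_l)$ and $\max(\alpha_l,\zeta_l)$. Their entropies given $U_{<l}$ therefore sum to

$$H(A_l\mid A_{<l},B_{<l})+H(Z_l\mid Z_{<l}).$$

The entropies in $c(\nu^\wedge)$ and $c(\nu^\vee)$ condition only on functions of $U_{<l}$, so they are at least as large. The same holds with $B$ in place of $A$. Applying (1) to $(A,Z)$ and to $(B,Z)$ gives

$$c(\nu^\wedge)+c(\nu^\vee)\le c(\nu)+2\big[-E\log\mu(Z)-H(Z)\big].$$

The bracket equals $\log(1/\mu(F))$. ∎

Call $\mu$ *$\delta$-separated* if all events $\{Y_u=0\}$, $\{Y_u=1\}$ and $\{Y_u\ne Y_v\}$ with $u\ne v$ have probability at least $\delta$.

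**Lemma 3.** *Let $\mu$ be $\delta$-separated, and let $K$ be a set of $k\ge1$ nodes. There is a finite family of contrasts $\nu_r$, with weights $w_r>0$ and labels $i_r\in K$, such that:*

*i. under $\nu_r$, the only node of $K$ at which $A$ and $B$ differ is $i_r$;*

*ii. $\sum_{r:\,i_r=i}w_r=1$ for each $i\in K$;*

*iii. $\sum_rw_rE_{\nu_r}(B_l-A_l)\le1$ for every node $l$;*

*iv. $\sum_rw_r\,c(\nu_r)\le4k\log(n^2/\delta)$.*

*Proof.* Draw $A\sim\mu(\cdot\mid Y_K=0)$ and $B\sim\mu(\cdot\mid Y_K=1)$ coordinate by coordinate, using common uniform variables. Monotonicity of the conditionals gives $A\le B$. Each labeling is generated from its own past, so the cost of this contrast is

$$-\log\mu(Y_K=0)-\log\mu(Y_K=1)\le2k\log(1/\delta),$$

by FKG. Give it weight $1$ and declare it *active*.

The *trace* of $(A,B)$ is the set of nodes in $K$ at which they differ. Traces will always be nonempty. While an active contrast remains, replace it as follows.

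1. Condition on the two smallest elements of the trace, or on its only element if it is a singleton. There are at most $n^2$ outcomes. Divide the weight among the conditioned contrasts according to their probabilities.
2. A conditioned contrast with trace $\{i\}$ is finished and receives label $i$.
3. For a conditioned contrast with smallest elements $u,v$, apply Lemma 2(iii) with $F=\{Y_u\ne Y_v\}$. Replace it by $\nu^\wedge$ and $\nu^\vee$. Both are active, and each receives its full weight.

In step 3, the labeling $Z$ divides the trace into two parts, one containing $u$ and the other $v$. The largest possible trace therefore shrinks, and the process terminates.

The weighted sum of the vectors $E(B-A)$ never changes, because

$$(B\wedge Z-A\wedge Z)+(B\vee Z-A\vee Z)=B-A.$$

Initially its entries are at most $1$, and they equal $1$ on $K$. This proves (i)–(iii).

The total weight grows from $1$ to $k$, and splitting a contrast of weight $w$ increases it by $w$. So the contrasts split in step 3 have total weight $k-1$. The contrasts processed in step 1 have total weight $1+2(k-1)$. By Lemma 2, the final weighted cost is at most

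$$2k\log\frac1\delta+2(k-1)\log\frac1\delta+2(2k-1)\log n^2\le4k\log\frac{n^2}\delta .$$

∎

The costs add over the splits, so the average cost stays logarithmic however deep the recursion is. By (iii), the $k$ comparisons also use each outside node at most once in total, in expectation.

### 3.2. Linear Functions

**Theorem 1.** *Let $\mu$ be strictly positive and log-supermodular on $\{0,1\}^n$. Suppose that, for one node $i$, each of the events $\{Y_i=0\}$, $\{Y_i=1\}$ and $\{Y_i\ne Y_l\}$ with $l\ne i$ has probability at least $\delta>0$. Then every affine function $g(y)=c+a^Ty$ satisfies*

$$E_\mu\, g(Y)^2\ge\frac{\delta^8}{(2n)^{28}}\,a_i^2.$$

*Proof.* **Separated distributions.** First suppose that $\mu$ is $\delta$-separated. Put $\eta=(\delta/(2n^2))^8$ and $\epsilon=\sqrt{Eg^2/\eta}$. We show that

$$\max_l|a_l|\le16n^2\epsilon.\tag{2}$$

Call a labeling *bad* if $|g|>\epsilon$. The bad set has $\mu$-probability at most $\eta$. By data processing, any law $\pi$ therefore satisfies

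$$\pi(\text{bad})\log(1/\eta)\le KL(\pi\|\mu)+\log2.$$

Reorder the nodes so that $|a_1|\ge\dots\ge|a_n|$, and let $T_k=\sum_{l>k}|a_l|$. Apply Lemma 3 with $K=\{1,\dots,k\}$. For $u\le k$, define

$$q_u=\sum_{r:\,i_r=u}w_r\,\nu_r(A\text{ or }B\text{ is bad})\in[0,1].$$

Lemmas 2(i) and 3(iv) give

$$\sum_{u\le k}q_u\le\frac{4k\log(n^2/\delta)+2k\log2}{\log(1/\eta)}\le\frac k2 .$$

If neither labeling is bad, then $|a^T(B-A)|\le2\epsilon$. Under a contrast with label $u$, this implies

$$|a_u|\le2\epsilon+\sum_{l>k}|a_l|(B_l-A_l).$$

Take expectations on this event, sum with the weights, and use Lemma 3(iii). The result is

$$\sum_{u\le k}(1-q_u)|a_u|\le2k\epsilon+T_k.\tag{3}$$

The sum $\sum_u q_u|a_u|$ is at most the sum of the $\lceil k/2\rceil$ largest values $|a_u|$. Hence

$$T_{\lceil k/2\rceil}\le2T_k+2k\epsilon.$$

Let $s=\lceil\log_2n\rceil$. Start from $T_n=0$ and iterate along $k=\lceil n/2^r\rceil\le2^{s-r}$, for $r=0,\dots,s-1$. This gives

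$$T_1\le\epsilon\sum_{r<s}4^{s-r}=\tfrac43(4^s-1)\epsilon.$$

For $k=1$ we have $q_1\le1/2$, so (3) gives $|a_1|\le2T_1+4\epsilon\le4^{s+1}\epsilon$. This proves (2).

**The general case.** Put $\delta'=\delta/(2n)$. If the current distribution is not $\delta'$-separated, choose an event that violates separation and condition on its complement. This fixes one variable or identifies two. The result is again strictly positive and log-supermodular, on a cube of one lower dimension. Repeat as long as possible.

There are at most $n$ steps, so the accumulated conditioning event always has $\mu$-probability at least $(1-\delta')^n\ge1-\delta/2$. It therefore intersects every event in the hypothesis. Consequently node $i$ is never fixed or identified with another node, and its coefficient in $g$ remains $a_i$. Applying (2) to the final distribution gives

$$E_\mu g^2\ge\frac12\Big(\frac{\delta}{4n^3}\Big)^8\frac{a_i^2}{256n^4}=\frac{\delta^8a_i^2}{2^{25}n^{28}}.$$

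∎

### 3.3. Quadratic Functions

We now return to an attractive Ising model $P$, with independent draws $Y,Y'$.

**Lemma 4.** *Every event of probability at least $\delta$ contains a labeling $z$ such that, for all quadratics $f$,*

$$Ef(Y\wedge z)^2\le\frac{d^2}\delta Ef(Y)^2,\qquad Ef(Y\vee z)^2\le\frac{d^2}\delta Ef(Y)^2.$$

*Moreover, $Ef(Y\wedge Y')^2$ and $Ef(Y\vee Y')^2$ are at most $d\,Ef(Y)^2$.*

*Proof.* Condition on $Y+Y'$ and on the clusters of Lemma 1. Then $f(Y)$ is a multilinear polynomial of degree at most two in at most $n$ independent uniform signs. It has at most $d$ coefficients. By Cauchy–Schwarz, its square at any sign vector is at most $d$ times its conditional mean square. The two constant sign vectors give $Y\wedge Y'$ and $Y\vee Y'$, which proves the last claim.

Next take an orthonormal basis $\phi_1,\dots,\phi_d$ of the quadratics in $L^2(P)$, and put $\ell=\sum_r\phi_r^2$. Every quadratic $\tilde f$ satisfies $\tilde f(z)^2\le\ell(z)E\tilde f^2$. Since $E\ell=d$, the event contains a point $z$ with $\ell(z)\le d/\delta$. Apply the inequality to $\tilde f=f(y\wedge\cdot)$ and $\tilde f=f(y\vee\cdot)$, and average over $y\sim P$. ∎

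**Theorem 2.** *For every attractive Ising model and every pair $i\ne j$,*

$$1/\delta_{ij}\le V_{ij}\le(2n)^{74}/\delta_{ij}^{20}.$$

*Proof.* For the lower bound, use the quadratics $y_i(1-y_j)$ and $(y_i-y_l)y_j$, and those with $i$ and $j$ exchanged. Each has $|b_{ij}|=1$, and its mean square is at most the corresponding probability in Definition 1.

For the upper bound, write $\delta=\delta_{ij}$. Use Lemma 4 to choose $z$ with $(z_i,z_j)=(1,0)$ and $z'$ with $(z'_i,z'_j)=(0,1)$. Define

$$w(y,y')=\big((y\vee z')\wedge z\big)\vee\big((y'\vee z)\wedge z'\big).$$

Let $f$ be a quadratic. The function $f(y\vee y')$ is quadratic in each argument separately, and $f(w(y,y'))$ is obtained from it by four substitutions of the kind in Lemma 4. Therefore

$$Ef(w(Y,Y'))^2\le d\,(d^2/\delta)^4\,Ef(Y)^2.\tag{4}$$

Let $S=\{u:z_u>z'_u\}$ and $S'=\{v:z'_v>z_v\}$, so that $i\in S$ and $j\in S'$. The labeling $w$ equals $y$ on $S$, equals $y'$ on $S'$, and is constant elsewhere. Hence $f(w)$ is the sum of a function of $y$, a function of $y'$, and

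$$G(y,y')=\sum_{u\in S,\,v\in S'}b_{uv}(y_u-EY_u)(y'_v-EY_v).$$

The last term is orthogonal to the other two, so $EG^2\le Ef(w)^2$.

Both $i$ and $j$ satisfy the hypothesis of Theorem 1. Put $\gamma=\delta^8/(2n)^{28}$. Applying that theorem first in $y$ and then in $y'$ gives

$$EG^2\ge\gamma\,E\Big(\sum_{v\in S'}b_{iv}(Y'_v-EY_v)\Big)^2\ge\gamma^2b_{ij}^2.$$

With (4), this yields $V_{ij}\le d^9/(\delta^4\gamma^2)\le(2n)^{74}/\delta^{20}$. ∎

## 4. Analyzing the Objective

Theorem 2 concerns the information in the full likelihood. We now show that the swap objective retains much of it. For a direction $b\in\mathbb R^p$, put $W_b(\sigma)=b^T\mathrm{cut}(\sigma)$. The curvature of a sub-objective in this direction is the variance of $W_b$.

**Lemma 5.** *For every $b\in\mathbb R^p$:*

*i. under any swap distribution with $\theta\ge0$, we have $EW_b^2\le n^2\,\mathrm{Var}(W_b)$;*

*ii. for two independent draws from $P$, we have $EW_b(t)^2\ge(\rho_{ij}/V_{ij})\,b_{ij}^2$.*

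*Proof.* (i) Condition on the clusters, and let $b(C,C')$ be the sum of $b_{uv}$ over $u\in C$ and $v\in C'$. Then

$$W_b=\sum_{\{C,C'\}}b(C,C')\,\frac{1-\sigma_C\sigma_{C'}}2,$$

where the sum is over at most $p$ pairs of distinct clusters. The conditional mean is $\frac12\sum b(C,C')$, and the conditional variance is $\frac14\sum b(C,C')^2$. By Cauchy–Schwarz, the conditional second moment is at most $1+p\le n^2$ times the conditional variance. Now average and use the law of total variance.

(ii) For fixed $y'$,

$$W_b(t)=\sum_{u:\,y'_u=0}\ \sum_{v:\,y'_v=1}b_{uv}\,y_u(1-y_v)$$

is a quadratic in $y$. If $y'_i\ne y'_j$, its coefficient of $y_iy_j$ is $-b_{ij}$, so its mean square is at least $b_{ij}^2/V_{ij}$. This case has probability $\rho_{ij}$. ∎

## 5. Optimizing the Objective

### 5.1. The Algorithm

We use the online Newton step of Hazan et al. (2007), with one sampled swap for each pair of labelings. Let $L=\lceil\log(n^2m)\rceil$ and $R=pL$. Both are at least $2$.

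**Initialization.** Set $\theta_1=0$, and let $M_0$ be the $p\times p$ identity matrix.

**Sampling a contrast.** In round $r=1,\dots,m$, read the $r$th pair and form $\Delta_r$ and $t_r$. Draw $\sigma_r$ from $Q_{\theta_r,\Delta_r}$, with total variation error at most $1/m$. Put $g_r=\mathrm{cut}(t_r)-\mathrm{cut}(\sigma_r)$.

**Update.** Set $M_r=M_{r-1}+g_rg_r^T$. Let $\theta_{r+1}$ be the projection of $\theta_r-5R\,M_r^{-1}g_r$ onto $[0,L]^p$ in the norm $\|v\|_{M_r}^2=v^TM_rv$.

**Output.** Return $\hat J=\frac1m\sum_{r=1}^m\theta_r$.

Each projection is a convex quadratic program, which we solve to inverse-polynomial accuracy within the box. The total running time is polynomial in $n$ and $m$.

### 5.2. Error Bounds

The algorithm never uses the fields, so they may vary between pairs. This covers a conditional random field with fixed couplings, arbitrary unknown unary potentials, and two independent labelings of each input.

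**Theorem 3.** *Fix $J\ge0$. For each of $m$ independent pairs, let $h$ be drawn from a fixed, arbitrary distribution, and let the two labelings be independent draws from the model $(h,J)$. Put $\kappa_{ij}=E_h[\rho_{ij}/V_{ij}]$. Then, for all $i\ne j$,*

$$E(\hat J_{ij}-J_{ij})^2\le\frac{6n^8L^3}{m\,\kappa_{ij}}.$$

*In particular, for $2m$ independent draws from one attractive Ising model,*

$$E(\hat J_{ij}-J_{ij})^2\le\frac{6n^8L^3\,V_{ij}}{m\,\rho_{ij}}\le\frac{(2n)^{82}L^3}{m\,\delta_{ij}^{21}}.$$

*Proof.* Let $J^\circ=\min(J,L)$ coordinatewise, $b_r=\theta_r-J^\circ$ and $u_r=b_r^Tg_r$. Then $\|b_r\|_1\le R$ and $|u_r|\le R$. Put $\psi(u)=u-u^2/(10R)$.

**Regret.** Projection does not increase the distance to $J^\circ$, so

$$\|b_{r+1}\|_{M_r}^2\le\|b_r\|_{M_{r-1}}^2+u_r^2-10R\,u_r+25R^2\,g_r^TM_r^{-1}g_r.$$

We have $g_r^TM_r^{-1}g_r\le\log(\det M_r/\det M_{r-1})$. Also $\mathrm{tr}\,M_m\le p(1+m)$, so $\log\det M_m\le p\log(1+m)$. Summing over the rounds gives

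$$\sum_r\psi(u_r)\le\frac{pL^2}{10R}+\frac{5R}2\,p\log(1+m)\le3Rp\log(1+m).\tag{5}$$

The last inequality has slack at least $R/5$. All quantities in the recursion are polynomially bounded, so this slack absorbs the numerical error in the projections.

**Truncation.** Fix $\Delta$. The unnormalized weights of $Q_{J,\Delta}$ are at most those of $Q_{J^\circ,\Delta}$, with equality when no truncated pair is cut. By Lemma 1(iii), that event has $Q_{J^\circ,\Delta}$-probability at least $1-pe^{-L}$. Hence

$$Q_{J^\circ,\Delta}\ge(1-pe^{-L})\,Q_{J,\Delta}.$$

The two laws are therefore within $1/m$ in total variation.

**Progress in one round.** Condition on the earlier rounds and on $\Delta_r=\Delta$. Write $W=W_{b_r}$, and use a subscript $s\in[0,1]$ for moments under

$$Q_s=Q_{J^\circ+sb_r,\Delta}\propto Q_0\,e^{-sW}.$$

Differentiating in $s$ gives

$$\beta:=E_0W-E_1W=\int_0^1\mathrm{Var}_s(W)\,ds.$$

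The range of $W$ has length at most $R$. Thus $0\le\beta\le R$ and $Q_s\ge e^{-sR}Q_0$, and the latter implies $\mathrm{Var}_sW\ge e^{-sR}\,\mathrm{Var}_0W$. Integration gives $\mathrm{Var}_0W\le2R\beta$. In the same way, $\mathrm{Var}_1W\le2R\beta$.

Suppose for the moment that $t_r\sim Q_0$ and $\sigma_r\sim Q_1$ exactly. Then $u_r=W(t_r)-W(\sigma_r)$ has mean $\beta$ and second moment at most $4R\beta+\beta^2\le5R\beta$. By Lemma 5(i),

$$E\psi(u_r)\ge\frac\beta2\ge\frac{\mathrm{Var}_0W}{4R}\ge\frac{E_0W^2}{4Rn^2}.$$

The actual laws of $t_r$ and $\sigma_r$ are each within $1/m$ of the supposed ones. The range of $\psi$ on $[-R,R]$ has length $2R$, and $W^2\le R^2$. Under the actual laws, therefore,

$$E\psi(u_r)\ge\frac{EW(t_r)^2}{4Rn^2}-\frac{5R}m.$$

The vector $b_r$ is independent of the $r$th pair and of its field. Removing the conditioning and applying Lemma 5(ii) gives

$$E\psi(u_r)\ge\frac{\kappa_{ij}\,E(b_r)_{ij}^2}{4Rn^2}-\frac{5R}m.\tag{6}$$

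**Conclusion.** Sum (6) over $r$, and use (5), the inequality $5\le8p\log(1+m)$, and convexity. We obtain

$$E(\hat J_{ij}-J^\circ_{ij})^2\le\frac{44\,n^2R^2p\log(1+m)}{m\,\kappa_{ij}}\le\frac{6n^8L^3}{m\,\kappa_{ij}}.$$

This proves the claim when $J_{ij}\le L$.

Suppose instead that $J_{ij}>L$. For fixed $h$, let $\pi_{10}$ and $\pi_{01}$ be the probabilities of the two discordant values of $(Y_i,Y_j)$. Theorem 2 and Lemma 1 give

$$\rho_{ij}/V_{ij}\le(\pi_{10}+\pi_{01})\min(\pi_{10},\pi_{01})\le2\pi_{10}\pi_{01}=P(\mathrm{cut}(t)_{ij}=1)\le e^{-J_{ij}}.$$

So $e^{J_{ij}}\le1/\kappa_{ij}$. Since $x^2e^{-x}$ decreases for $x\ge2$,

$$(\hat J_{ij}-J_{ij})^2\le J_{ij}^2\le L^2e^{-L}e^{J_{ij}}\le\frac{L^2}{m\,\kappa_{ij}}.$$

The last bound in the theorem follows from Theorem 2 and $\rho_{ij}\ge2\delta_{ij}$. ∎

Markov's inequality and a union bound over the pairs give the following consequence.

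**Corollary 1.** *For an attractive Ising model, all couplings can be estimated to accuracy $\epsilon$, with probability at least $0.99$, using time and samples polynomial in $n$, $1/\delta_*$ and $1/\epsilon$. If every nonzero coupling exceeds $2\epsilon$, thresholding at $\epsilon$ recovers the graph.*

### 5.3. A Lower Bound

The dependence on separation is necessary near every model.

**Theorem 4.** *For every attractive Ising model $P$ and pair $i\ne j$, there are attractive Ising models $P_0,P_1$ with $e^{-1}P\le P_0,P_1\le eP$ and the following property. Any estimator of $J_{ij}$ that uses at most $1/(9\delta_{ij})$ labelings has error at least $1/2$, with probability at least $1/3$, under one of the two models.*

*Proof.* Let $F$ be an event attaining the minimum in Definition 1. Up to exchanging $i$ and $j$, there are two cases.

- If $F=\{Y_i=1,Y_j=0\}$, put $\varphi_0=0$ and $\varphi_1=-y_i(1-y_j)$.
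- If $F=\{Y_l\ne Y_i\}$, put $\varphi_0=y_ly_j$ and $\varphi_1=y_iy_j$.

Let $P_s\propto Pe^{\varphi_s}$. Both models are attractive and within a factor $e$ of $P$. Their values of $J_{ij}$ differ by $1$.

The two models have the same conditional law outside $F$, and each gives $F$ probability at most $e\delta_{ij}$. Their total variation distance is thus at most $e\delta_{ij}$. The laws of the two data sets are within $e/9<1/3$, so every test between them errs with probability at least $1/3$ under one of them. ∎

On the set of attractive models within a factor $e$ of $P$, separation changes by at most a factor $e$. Theorems 3 and 4 thus determine, up to a polynomial in $n$ and $1/\delta_{ij}$, both the sample size and the running time needed to estimate $J_{ij}$ to a fixed accuracy below $1/2$ on this set.

## 6. Examples and Extensions

**An exponential gap from pseudo-likelihood.** Join two hubs by an edge, and attach $(n-2)/2$ leaves to each. Give one hub a uniform label, and copy labels along the edges with independent flip probability $1/4$. This model is attractive, has width $\Theta(n)$, and has $\delta_*=1/8$.

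The majority of a hub's leaves predicts its label with error $e^{-\Omega(n)}$. Pseudo-likelihood therefore has curvature $e^{-\Omega(n)}$ along the feature that records whether the hubs agree. Corollary 1 learns their coupling in polynomial time. Both conclusions survive the addition of arbitrary attractive couplings and mixed-sign fields of bounded total size.

**Connectivity in place of width.** Consider a flip-symmetric model,

$$P(y)\propto\exp\Big(-\tfrac12\sum_{u<v}J_{uv}1[y_u\ne y_v]\Big).$$

Suppose that every two nodes are separated by a cut of total coupling at most $c$. In the construction of Lemma 1(ii), all pairs across such a cut are closed with probability at least $e^{-c/2}$. Hence $\delta_*\ge e^{-c/2}/4$. The couplings can be learned in time $e^{O(c)}\mathrm{poly}(n,1/\epsilon)$, whatever the degrees.

**Attractiveness is needed.** For $P(y)\propto\exp(-\beta(y_1+y_2+y_3-1)^2)$, we have $\delta_*\to1/3$ as $\beta\to\infty$. However, $E(Y_1Y_2)^2\to0$, so $V_{12}\to\infty$.

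**Most of the fields.** Once the couplings have been estimated, local comparisons recover all but a small fraction of the fields.

**Corollary 2.** *Fix $0<\alpha<1$. For every attractive Ising model and $0<\epsilon\le1$, all but at most $\alpha n$ of the fields can be estimated to accuracy $\epsilon$, with probability at least $0.9$, using time and samples $(n/\delta_*)^{O(1/\alpha)}\,\mathrm{poly}(1/\epsilon)$.*

*Proof.* Let $v_i=E\,\mathrm{Var}(Y_i\mid Y_{-i})$. Apply Lemma 3 with $K$ equal to the set of all nodes. Under a contrast with label $i$, the two labelings agree outside $i$. Lemma 2(i) and two applications of Jensen's inequality give

$$c(\nu_r)\ge-2\log\sum_{y_{-i}}\sqrt{P(y_{-i},0)P(y_{-i},1)}=-2\log E\sqrt{\mathrm{Var}(Y_i\mid Y_{-i})}\ge\log\frac1{v_i}.$$

Thus $\sum_i\log(1/v_i)\le4n\log(n^2/\delta_*)$. All but at most $\alpha n$ nodes therefore have $v_i\ge(\delta_*/n^2)^{4/\alpha}$.

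Estimate $h_i$ by the root of the increasing function

$$x\mapsto\text{sample mean of }\Big[\mathrm{sigmoid}\Big(x+\sum_{j\ne i}\hat J_{ij}y_j\Big)-y_i\Big].$$

With the true couplings and the true expectation, this function vanishes at $h_i$. Its values at $h_i\pm\epsilon$ have magnitude at least $\epsilon v_i/e$. Using $\hat J$ changes these values by at most $\frac14\sum_j|\hat J_{ij}-J_{ij}|$. Corollary 1 and Hoeffding's inequality show that, at the stated cost, both signs are preserved for all the nodes above. ∎

## 7. Discussion and Related Work

Bento & Montanari (2009) asked which Ising models are difficult to learn. Santhanam & Wainwright (2012) and Tandon et al. (2014) constructed hard families in which some pairs of nodes almost always agree. Theorems 2–4 give a converse for attractive models. Up to a polynomial, a coupling is hard to estimate only if one of its discordant patterns is rare or one of its endpoints has a near-copy. Lauritzen et al. (2021) showed that the maximum likelihood estimate in a totally positive binary model exists exactly when both discordant patterns are observed for every pair. Their condition is a qualitative counterpart of a lower bound on $\delta_*$.

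The algorithms of Bresler (2015), Vuffray et al. (2016) and Klivans & Meka (2017) allow couplings of either sign. On models of bounded degree and width, they need only $O(\log n)$ samples, far fewer than our bounds require. Koehler et al. (2023) relate the efficiency of local objectives to functional inequalities, and Koehler et al. (2024) learn to sample approximately low-rank Ising models. Kelner et al. (2020) learn attractive Gaussian models without a condition-number assumption. We know of no earlier polynomial-time guarantee that covers every attractive Ising model whose couplings are statistically learnable.

The two-copy cluster representation is due to Chayes et al. (1998). Related exchanges appear in Sheffield (2005) and in the recombination dynamics of Caputo & Sinclair (2024). The sequential coupling in Lemma 2(iii) adapts the entropy proof of the four functions theorem by Gozlan et al. (2021), and the splitting in Lemma 3 resembles the uncrossing of cuts by Gomory & Hu (1961). The new ingredients are the additive accounting for random contrasts, the resulting bounds in Theorems 1 and 2, and the comparison in Lemma 5.

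Our exponents are much too large to predict practical performance, and the analysis assumes a correctly specified, fully observed model. We also leave open whether the remaining fields can be recovered in polynomial time. A node that its neighbors nearly determine does not flip on its own, and recovering its field appears to require a ratio of partition functions.

## References

Andersen, E. B. Asymptotic properties of conditional maximum-likelihood estimators. *J. Royal Stat. Soc. B*, 1970.

Bento, J. and Montanari, A. Which graphical models are difficult to learn? *Neural Information Processing Systems*, 2009.

Besag, J. Statistical analysis of non-lattice data. *The Statistician*, 1975.

Bresler, G. Efficiently learning Ising models on arbitrary graphs. *Symp. on Theory of Computing*, 2015.

Caputo, P. and Sinclair, A. Nonlinear dynamics for the Ising model. *Symp. on Theory of Computing*, 2024.

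Chayes, L., Machta, J., and Redner, O. Graphical representations for Ising systems in external fields. *J. Stat. Phys.*, 1998.

Edwards, R. G. and Sokal, A. D. Generalization of the Fortuin–Kasteleyn–Swendsen–Wang representation and Monte Carlo algorithm. *Phys. Rev. D*, 1988.

Fortuin, C. M., Kasteleyn, P. W., and Ginibre, J. Correlation inequalities on some partially ordered sets. *Comm. Math. Phys.*, 1971.

Goldberg, L. A. and Jerrum, M. The complexity of ferromagnetic Ising with local fields. *Combin. Probab. Comput.*, 2007.

Gomory, R. E. and Hu, T. C. Multi-terminal network flows. *J. SIAM*, 1961.

Gozlan, N., Roberto, C., Samson, P.-M., and Tetali, P. Transport proofs of some discrete variants of the Prékopa–Leindler inequality. *Ann. Sc. Norm. Super. Pisa*, 2021.

Hazan, E., Agarwal, A., and Kale, S. Logarithmic regret algorithms for online convex optimization. *Machine Learning*, 2007.

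Jerrum, M. and Sinclair, A. Polynomial-time approximation algorithms for the Ising model. *SIAM J. Comput.*, 1993.

Kelner, J., Koehler, F., Meka, R., and Moitra, A. Learning some popular Gaussian graphical models without condition number bounds. *Neural Information Processing Systems*, 2020.

Klivans, A. and Meka, R. Learning graphical models using multiplicative weights. *Found. of Computer Science*, 2017.

Koehler, F., Heckett, A., and Risteski, A. Statistical efficiency of score matching: The view from isoperimetry. *Int. Conf. on Learning Representations*, 2023.

Koehler, F., Lee, H., and Vuong, T.-D. Efficiently learning and sampling multimodal distributions with data-based initialization. arXiv:2411.09117, 2024.

Lauritzen, S., Uhler, C., and Zwiernik, P. Total positivity in exponential families with application to binary variables. *Ann. Statist.*, 2021.

Lebowitz, J. L. GHS and other inequalities. *Comm. Math. Phys.*, 1974.

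Liang, K.-Y. and Qin, J. Regression analysis under non-standard situations: A pairwise pseudolikelihood approach. *J. Royal Stat. Soc. B*, 2000.

Liu, J. and Yin, Y. Approximating #BIS in $\exp(\tilde O(n^{1/3}))$ time. arXiv:2611.06657, 2026.

Randall, D. and Wilson, D. Sampling spin configurations of an Ising system. *Symp. on Discrete Algorithms*, 1999.

Santhanam, N. P. and Wainwright, M. J. Information-theoretic limits of selecting binary graphical models in high dimensions. *IEEE Trans. Inf. Theory*, 2012.

Sheffield, S. Random surfaces. *Astérisque* 304, 2005.

Tandon, R., Shanmugam, K., Ravikumar, P., and Dimakis, A. G. On the information theoretic limits of learning Ising models. *Neural Information Processing Systems*, 2014.

Vickrey, D., Lin, C. C.-Y., and Koller, D. Non-local contrastive objectives. *Int. Conf. on Mach. Learn.*, 2010.

Vuffray, M., Misra, S., Lokhov, A. Y., and Chertkov, M. Interaction screening: Efficient and sample-optimal learning of Ising models. *Neural Information Processing Systems*, 2016.

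Yang, Z., Ning, Y., and Liu, H. On semiparametric exponential family graphical models. *J. Mach. Learn. Res.*, 2018.
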